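\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\cc}{\bm{c}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A Capacity Law for Mixture-of-Experts in Mobile Edge Computing with Arbitrary Task Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mobile edge computing (MEC) network run as a mixture-of-experts (MoE), each server learns continually from its tasks and is unavailable for up to $d$ slots after receiving one. While $d$ servers can carry the load, specialization requires spare ones. Existing theory gives a sufficient number when tasks form finitely many tight clusters. We determine the necessary and sufficient number of spare experts for \emph{every} bounded task distribution and every delay bound, up to a polylogarithmic factor in that number and a constant factor in the generalization error. The answer is given by two static quantities: the error of quantizing the tasks with $k$ points, and the cost of matching two independent batches of at most $d$ tasks when $k$ pairs may be left out. The lower bound holds for every update rule and, after a polylogarithmic loss, for routers that foresee all arrivals. The upper bound is attained by one online router that does not know the distribution. It turns offline matchings into linear load feedback. The polylogarithmic factor is independent of the delay and of the dimension, and it cannot be removed from our formula. As an application, under long delays and up to logarithms, tasks that fill an interval need $\eps^{-1/2}$ spare experts for error $\eps$, whereas tasks on a Cantor subset of that interval need $\eps^{-1}$.
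\end{abstract}

\section{Introduction}
An edge server that trains on whichever task arrives next overwrites what it learned earlier. For overparameterized linear regression, this forgetting has been quantified in \cite{evron,lin}. A mixture-of-experts (MoE) limits it by sending similar tasks to the same model \cite{chen,li25}. Li and Duan \cite{source} brought this theory to mobile edge computing (MEC) and identified a new obstacle: an expert is a physical server, and the one that suits a task may still be busy.

The operator therefore has to ask how many servers keep specialization compatible with availability. For $N$ tight, equally likely clusters and delays at most $d$, the analysis of \cite{source} asks for on the order of $(d+\sqrt{Nd\ln(1/\delta)})\ln(1/\delta)$ experts, where $\delta$ is a failure probability. This is a sufficient condition for one gating design, and no converse is given. It also relies on the clusters. It does not cover tasks that vary continuously, have very unequal frequencies, or form families within families.

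Related capacity questions arise in spatial matching. Excess supply can outweigh foresight on a line \cite{akbarpour}, and geometry can change square-root staffing \cite{besbes}. Closest to our work, Kanoria \cite{kanoria,kanoria26} determined the order of the optimal match distance with a given number of free units, when demand and fresh supply are uniform on a cube. General metrics are treated in stochastic online matching \cite{gupta}, where constant competitive ratios were obtained recently \cite{fmv,fan}, but there each server is used once. Online MoE serving \cite{huang} concerns latency and reconfiguration cost. To our knowledge, no earlier result characterizes the spare capacity of reusable servers for an arbitrary distribution of tasks.

Two difficulties stand in the way.
\begin{itemize}
\item \emph{Finding the right quantity.} The state of the network records which experts are busy and when each returns. Counting clusters does not capture the cost of this constraint, because a shortage in one region can be passed along a chain of similar tasks to another.
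\item \emph{Routing without geometric structure.} The policies in \cite{kanoria} use the dyadic partition of a cube. An arbitrary distribution in high dimension has no such partition. Moreover, our router never observes a ground truth, and every misrouted task changes an expert.
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item \emph{A capacity law for all task distributions.} Section~\ref{s2} defines a static profile $\Gamma(k)$ from quantization and two-batch matching. With $d+k-1$ experts, every online router has worst-case error at least $\Gamma(k)/5$. With $d+O(k\ln^4(k/\eps))$ experts, error $O(\Gamma(k)+\eps)$ is attainable (Theorem~\ref{main}). The exponent $4$ cannot be lowered below $2$.
\item \emph{A universal router.} In Sections~\ref{s3} and~\ref{s4} we extract from an offline matching its linear response to one extra task, and apply these responses online at dyadic time scales. The router always finds an idle expert. It matches any clairvoyant router, up to a constant in the error, with polylogarithmically more spare experts.
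\item \emph{New scaling laws.} Section~\ref{s6} evaluates the law. For a cube of tasks, the spare capacity does not grow with the delay. For a fractal, it passes through three regimes. Gaps between task families can thus cost more than variety does.
\end{itemize}

Several tools come from earlier work. Lower bounds that compare a time window with a static matching appear in \cite{kanoria}. Load balancing through precomputed flows is due to Bansal and Feldheim \cite{bf}, and a stopped linear rule for graphical allocation is analyzed in \cite{oke}. Our linearization adapts the proof of the level-one inequality \cite{talagrand,odonnell}. We use the model of \cite{source}, but none of its results.

\section{System Model and Problem Setting}\label{s2}
Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $o(1)$ refers to $T\to\infty$ with everything else fixed. We normalize ground truths to lie in $\B=\{\w\in\mathbb{R}^p:\|\w\|\le1/2\}$, which has diameter one.

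\subsection{MEC Model with a General Task Stream}
One task arrives in each slot $t=1,\dots,T$. It has a hidden ground truth $\w_t\in\B$ and a dataset $(\mathbf X_t,\mathbf y_t)$, with $\mathbf X_t\in\mathbb{R}^{p\times s}$ and $\mathbf y_t=\mathbf X_t^\top\w_t$. It also has a \emph{context} $z_t$ in a Euclidean space, which is the input of the gate. Let $P_t$ be the orthogonal projection onto the column space of $\mathbf X_t$.

The router sends the task to an idle expert $m_t\in\{1,\dots,M\}$. That expert is idle again at time $t+d_t$, where $1\le d_t\le d\le M$. Models start at $\bm 0$. As in \cite{source}, the chosen expert moves to the nearest model that fits the data:
\begin{equation}\label{update}
\w^{(m_t)}\leftarrow\w^{(m_t)}+P_t(\w_t-\w^{(m_t)}).
\end{equation}
Writing $\hat\w^{(m)}$ for the models after all $T$ tasks are completed, the overall generalization error is
\[
G_T=\frac1T\sum_{t=1}^T\|\hat\w^{(m_t)}-\w_t\|^2 .
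\]

\begin{assumption}\label{ass}
The triples $(\w_t,z_t,\mathbf X_t)$ are i.i.d., and $\alpha I\preceq\E[P_t\mid z_t,\w_t]\preceq\beta I$ for some $0<\alpha\le\beta\le1$. We write $\Lambda=\beta/\alpha$.
\end{assumption}

Nothing else is assumed about the law of $(\w_t,z_t)$. Isotropic Gaussian samples independent of $(\w_t,z_t)$ give $\Lambda=1$. In \cite{source}, one column of $\mathbf X_t$ is a signal, the other $s-1$ are isotropic Gaussian, and the gate reads the sum of the columns. The $s-2$ orthogonal contrasts of the Gaussian columns are independent of that sum. Hence, for i.i.d.\ tasks with $s\ge3$ and nonzero noise, Assumption~\ref{ass} holds with $\Lambda\le p/(s-2)$.

An \emph{online} router chooses $m_t$ from $z_1,\dots,z_t$, the earlier datasets, $T$ and private randomness. A \emph{clairvoyant} router also knows all future contexts. Our upper bound holds for arbitrary delays $d_t\le d$, which may depend on the chosen expert. Our lower bounds concern the worst case $d_t\equiv d$, in which
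\[
K=M-d+1
\]
experts are idle in every slot $t\ge d$. They use only that any $d$ consecutive tasks go to distinct experts. For delays in $[d_l,d]$ they therefore apply with $d_l$ in place of $d$.

\subsection{A Static Profile of the Task Distribution}
Let $\uu_t=\E[\w_t\mid z_t]$ be the part of the task that the context reveals. Let $\mu$ be its law, and let $\sigma^2=\E\|\w_t-\uu_t\|^2$. The quantization error \cite{gl} of $\mu$ is
\[
Q_k=\inf_{\mathcal C\subset\B,\ |\mathcal C|\le k}\E\,\mathrm{dist}(\uu_t,\mathcal C)^2 .
\]

\begin{definition}
Draw two independent batches, each of $n$ i.i.d.\ points from $\mu$. A \emph{matching rule} selects, possibly at random, a partial matching between them. Its \emph{deficiency} is $n$ minus the number of pairs. Its \emph{cost} is $1/n$ times the expected sum of squared distances over the pairs. Let $B_k(n)$ be the infimum of the cost over rules with expected deficiency at most $k$. The \emph{profile} is
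\begin{equation}\label{profile}
\Gamma(k)=\sigma^2+Q_k+\max_{1\le n\le d}B_k(n).
\end{equation}
\end{definition}

The profile involves no routing or learning. The delay enters only as the largest batch size.

\section{Training Process and Algorithm Design}\label{s3}
The algorithm takes $T$, $d$, an integer $k\ge1$ and $\eps\in(0,1/4]$. Given an integer $L$, let $n^*$ be the least power of two with $n^*\ge kL/\eps^2$, and put $A=210L^2$ and $W=A^2n^*$. We take the least $L\ge2$ such that
\begin{equation}\label{L}
10Lk^3W^2\le\eps e^{L/2}.
\end{equation}
Then $L=O(\ln(k/\eps))$. The set $\N$ of \emph{scales} consists of the powers of two $1,2,4,\dots$ not exceeding $\min\{d,n^*\}$. Its largest element is $\bar n$. By \eqref{L}, $|\N|\le L$ and $1+\ln k\le L$.

\subsection{Learning the Gate}
Fix a list $g_1,g_2,\dots$ of all maps from contexts to $\B$ that take at most $k$ values, all rational, and are constant on each of finitely many disjoint dyadic cubes and outside their union. During a warm-up of $T_0=\lfloor T^{1/3}\rfloor$ slots, tasks go to the experts in cyclic order. We then select the map among $g_1,\dots,g_{T_0}$ that minimizes
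\begin{equation}\label{erm}
\sum_{t\le T_0}\|P_t(\w_t-g(z_t))\|^2 .
\end{equation}
This is computable, since the dataset determines $P_t\w_t$. Like the locality loss of \cite{source}, it measures how far a task would move an expert.

Every value of the selected map with empirical frequency below $\eps/k$ is replaced by the most frequent value. Call the remaining values $\cc_i$, $i\in V$, where $|V|\le k$. Task $t$ has \emph{type} $i_t=i$ if the resulting map sends $z_t$ to $\cc_i$. Let $q$ be the empirical law of the type in the warm-up, so that $q_i\ge\eps/k$. Let $q^\circ$ be its true law. For a fresh task, put
\[
\delta=\E\|\w_t-\cc_{i_t}\|^2,\qquad \rho_{ij}=\|\cc_i-\cc_j\|^2 .
\]

\begin{lemma}\label{gate}
With probability $1-o(1)$ the warm-up is \emph{good}, meaning that $\delta\le\Lambda(\sigma^2+Q_k)+3\eps$ and $\|q-q^\circ\|_1\le e^{-L}$.
\end{lemma}
The proof is in Appendix~\ref{a1}.

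\subsection{Linear Responses to Load Fluctuations}
Each type will have a pool of experts. A surplus of tasks can be passed to other pools or absorbed by spare experts. We fix one linear way of dividing it at each scale.

A \emph{flow} is an antisymmetric $V\times V$ matrix $F$. Its net outflow is $(\partial F)_i=\sum_jF(i,j)$. Let $e_i$ be the coordinate vectors of $\mathbb{R}^V$, and for $\phi\in\mathbb{R}^V$ define
\[
\|\phi\|_{(n)}=\max\Big\{\Big(\frac nL\sum_lq_l\phi_l^2\Big)^{1/2},\ \|\phi\|_\infty\Big\}.
\]
For $n\in\N$, consider linear maps $R_n$ from $\mathbb{R}^V$ to flows and $H_n$ from $\mathbb{R}^V$ to itself. Denote their rows by $R_n^{ij},H_n^i\in\mathbb{R}^V$, and set
\[
a^n_{ij}=\|R^{ij}_n\|_{(n)}/n,\qquad r^n_i=\|H^i_n\|_{(n)} .
\]
We choose $(R_n,H_n)$ to solve
\begin{align}
\min\ \ &\textstyle\sum_{i,j}a^n_{ij}\rho_{ij}\label{prog}\\
\text{s.t.}\ \ &\partial R_ne_l+H_ne_l=e_l-q\quad(l\in V),\label{P1}\\
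&\textstyle\sum_ja^n_{ij}\le7q_i\quad(i\in V),\qquad\sum_ir^n_i\le9k,\label{P2}\\
&R_n=0\text{ if }n=1,\qquad H_n=0\text{ if }n=n^*.\label{P3}
\end{align}
This is a second-order cone program with $O(k^3)$ variables. Its feasible set is compact, and is nonempty by Lemma~\ref{linear} below. Put $\bar a_{ij}=|\N|^{-1}\sum_na^n_{ij}$. Pool $i$ is allotted
\[
M_i=\Big\lceil dq_i+25LA\sum_{n\in\N}r^n_i\Big\rceil+4000L
\]
experts. By \eqref{P2}, $\sum_iM_i\le d+CkL^4$. We assume in this section and the next that $M\ge d+CkL^4$.

\subsection{Feedback Routing}
The router records an \emph{innovation} $\zeta_t\in\mathbb{R}^V$ in each slot, with $\zeta_t=0$ for $t\le T_0$. Let $\theta_n=A^2(n-1)$. In slot $t$ it computes
\begin{equation}\label{flow}
F_t=\sum_{n\in\N,\,n<\bar n}\frac{R_{2n}-R_n}{A^2n}\sum_{\tau:\,\theta_n<t-\tau\le\theta_{2n}}\zeta_\tau
\end{equation}
and $\pi_t=q-\partial F_t$. A task of type $i$ \emph{proposes} pool $j\ne i$ with probability $F_t(i,j)^+/q_i$, and otherwise proposes pool $i$. If the type has law $q$, the proposal has law $\pi_t$.

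A safeguard handles atypical arrivals. The \emph{tests} are the following pairs $(\phi,\ell)$:
\begin{itemize}
\item $\phi$ is a row of $R_n$ or $H_n$, and $\ell=A^2n$, for $n\in\N$;
\item $\phi=e_i$ and $\ell=\ell_i:=\lceil1600L/q_i\rceil$, for $i\in V$.
\end{itemize}
There are at most $2Lk^2$ tests with $\phi\neq0$, and all have $\ell\le W$. A sequence of innovations is \emph{calm} if, for every test and every interval $I$ of at most $\ell$ slots,
\begin{equation}\label{calm}
\Big|\sum_{\tau\in I}\langle\phi,\zeta_\tau\rangle\Big|\le5L\|\phi\|_{(\ell)} .
\end{equation}

\begin{algorithm}[t]
\caption{MoE routing by linear load feedback}\label{alg}
\small
\begin{algorithmic}[1]
\STATE Run the warm-up, solve \eqref{prog} for each $n\in\N$, and set $x=0\in\mathbb{R}^V$.
\FOR{$t=T_0+1,\dots,T$}
\STATE Compute $F_t$ and $\pi_t$, draw the proposal $\tilde\jmath_t$, and set $\tilde\zeta_t=e_{\tilde\jmath_t}-\pi_t$.
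\STATE Raise an \emph{alarm} if there was none in $[t-W,t-1]$ and appending $\tilde\zeta_t$ would destroy calmness.
\IF{there is no alarm in $[t-W,t]$}
\STATE Set $j_t=\tilde\jmath_t$ and $\zeta_t=\tilde\zeta_t$.
\ELSE
\STATE (\emph{Fallback}) Choose $j_t\in\arg\max_j(x+\pi_t)_j$. Set $x\leftarrow x+\pi_t-e_{j_t}$ and $\zeta_t=0$.
\ENDIF
\STATE If pool $j_t$ has fewer than $M_{j_t}$ members, add the next expert in the cyclic order of the warm-up and use it. Otherwise use the pool's least recently used member.
\STATE Update that expert by \eqref{update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the full procedure. Pools start empty. Appending a zero preserves calmness, so the recorded sequence is always calm.

\section{Guarantees for Availability and Learning Convergence}\label{s4}
The main step is that the linear responses are about as cheap as offline matchings. The matchings appear only in the proof, and the router never computes one.

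\begin{lemma}[Linearization]\label{linear}
Program \eqref{prog} is feasible for every $n\in\N$. After a good warm-up, its value is at most $18B_k(n)+36\delta+7\eps$.
\end{lemma}
The proof is in Appendix~\ref{a2}. Next, calmness makes availability a deterministic property. Let $N_i(I)$ be the number of tasks sent to pool $i$ during an interval $I\subset(T_0,T]$.

\begin{proposition}[Availability]\label{avail}
For every task sequence, $|F_t(i,j)|\le\bar a_{ij}/14$, and the proposal probabilities are valid. Moreover,
\begin{gather}
N_i(I)\le M_i\quad\text{if }|I|\le d,\label{cap}\\
q_i|I|/4-M_i\le N_i(I)\le2q_i|I|+M_i\quad\text{for all }I.\label{reg}
\end{gather}
The selected expert is always idle.
\end{proposition}
The proof is in Appendix~\ref{a3}. We measure how well pool $j$ is specialized by
\[
\Delta_j=\max_{T_0<t\le T}\E\big[\bm 1\{j_t=j\}\|\w_t-\cc_j\|^2\mid\text{warm-up}\big].
\]

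\begin{proposition}[Router's Accuracy]\label{accuracy}
After a good warm-up,
\[
\sum_j\Delta_j\le C\Big(\max_{n\le d}B_k(n)+\delta+\eps\Big).
\]
\end{proposition}
The proof is in Appendix~\ref{a4}. The experts keep training on every task, including rerouted ones. By \eqref{reg} each expert is used at a steady rate, so the effect of such a task fades in a controlled time.

\begin{proposition}[Experts' Learning]\label{experts}
Uniformly over all outcomes of the warm-up,
\[
\E[G_T\mid\text{warm-up}]\le162\Lambda\sum_j\Delta_j+o(1).
\]
\end{proposition}
The proof is in Appendix~\ref{a5}.

\section{The Optimal Overall Generalization Error}\label{s5}
We first bound what any design can achieve. The reason for the matching term is simple. Two batches of tasks that arrive $d$ slots apart are independent, yet they must be served by nearly the same experts.

\begin{proposition}[Converse]\label{converse}
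Let $d_t\equiv d$, and allow the experts any update rule, including offline retraining. Every online router satisfies
\[
\liminf_{T\to\infty}\E[G_T]\ge\Gamma(K)/5 .
\]
For $\eps\in(0,1/4]$, every clairvoyant router satisfies
\[
\liminf_{T\to\infty}\E[G_T]\ge\tfrac1{20}\Gamma\big(9K\lceil\log_2(1/\eps)\rceil^2\big)-\eps .
\]
\end{proposition}
The proof is in Appendix~\ref{a6}. Let $G^*(M)$ be the infimum, over online routers using update \eqref{update}, of $\limsup_T\E[G_T]$ under the worst delays bounded by $d$. These routers may know the task distribution.

\begin{theorem}[Capacity Law]\label{main}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass}, for all $d,k\ge1$, all $\eps\in(0,1/4]$ and all $M\ge d+Ck\ln^4(k/\eps)$,
\[
G^*(d+k-1)\ge\frac{\Gamma(k)}5,\qquad G^*(M)\le C\Lambda^2\big(\Gamma(k)+\eps\big).
\]
Algorithm~\ref{alg} attains the upper bound without knowing the task distribution.
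\end{theorem}
The proof is in Appendix~\ref{a7}. To read it as a provisioning rule, let $M^*(\eps)$ be the least $M\ge d$ with $G^*(M)\le\eps$, and let $\kappa(\eps)$ be the least $k$ with $\Gamma(k)\le\eps$. Either may be infinite. Theorem~\ref{main} and Proposition~\ref{converse} immediately give the following.

\begin{corollary}\label{cor}
For $\eps\le1/4$ and $\eps'=c\eps/\Lambda^2$,
\[
\kappa(5\eps)-1\le M^*(\eps)-d\le C\kappa(\eps')\ln^4\big(\kappa(\eps')/\eps'\big).
\]
If a clairvoyant router with any update rule reaches error $\eps$ with $d+K-1$ experts and delays $d$, then Algorithm~\ref{alg} reaches error $C\Lambda^2\eps$ with $d+O(K\ln^6(K/\eps))$ experts.
\end{corollary}

The logarithms multiply only the spare experts, and the load $d$ has coefficient exactly one. Some logarithmic loss is inherent in the profile \eqref{profile}.

\begin{proposition}\label{logs}
For every $C'>0$ there are $c'>0$ and instances with $\Lambda=1$ and arbitrarily large $k$ in which error $C'(\Gamma(k)+\eps)$ requires $M-d\ge c'k\ln^2(k/\eps)$.
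\end{proposition}
The proof is in Appendix~\ref{a8}.

\section{Scaling Laws for Specific Task Distributions}\label{s6}
In this section $\sigma=0$ and $\Lambda=1$. Constants may depend on the dimension $D$ of the task family, and $\tilde\Theta$, $\tilde O$ hide the logarithmic factor of Corollary~\ref{cor}.

\begin{proposition}\label{examples}
(a) If $\mu$ is uniform on a fixed $D$-dimensional cube, then $\Gamma(k)=\Theta(k^{-2/D})$. Hence $M^*(\eps)-d=\tilde\Theta(\eps^{-D/2})$ as $\eps\to0$, uniformly in $d$.

(b) If $\mu$ is uniform on the two-piece self-similar Cantor set of dimension $D\in(0,1)$, then
\[
\Gamma(k)=\Theta\big(k^{-2/D}+k^{-1}\min\{1,d/k^2\}^{2/D-1}\big).
\]
Hence, as $\eps\to0$, $M^*(\eps)-d$ is $\tilde\Theta$ of
\[
\begin{cases}
\eps^{-D/2},&d\le\eps^{-D/2},\\
(d^{2-D}\eps^{-D})^{1/(4-D)},&\eps^{-D/2}\le d\le\eps^{-2},\\
\eps^{-1},&d\ge\eps^{-2}.
\end{cases}
\]
\end{proposition}
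The proof is in Appendix~\ref{a9}. With short delays a Cantor set is easier than the interval that contains it. With long delays it needs quadratically more spare experts, because there are no intermediate tasks to carry a shortage across its gaps.

The law also covers $N$ clusters of arbitrary frequencies, each of squared diameter at most $\eps$. Matching within clusters leaves expected deficiency at most $\sqrt{nN}$, by \eqref{surplus} below. If $\sqrt{nN}>k$, completing the matching adds cost at most $\sqrt{N/n}\le N/k$. Thus $d+\tilde O(N+\min\{N/\eps,\sqrt{Nd}\})$ experts give error $O(\eps)$.

\section{Conclusions}
The spare capacity that an MoE needs in an MEC network is governed, for every bounded task distribution, by quantization and by the partial matching of two batches. One online router attains this law, and foresight saves at most a polylogarithmic factor. The best exponent of the logarithm in Theorem~\ref{main} lies between $2$ and $4$ and remains open. Our guarantees are asymptotic in $T$, and the search in \eqref{erm} is not designed to be efficient. Rates in $T$ would require assumptions on how contexts determine tasks.

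\appendix
We use two standard estimates. The first is Freedman's inequality \cite{freedman}. A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v^2$, exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2v^2+2b\lambda/3))$. In particular, for its final value $Z$,
\begin{equation}\label{freed}
b\le2v/\sqrt L\ \Longrightarrow\ \Pr\big(|Z|>3v\sqrt L\big)\le2e^{-L}.
\end{equation}

For the second, let $\xi_i$ be the difference between the counts of two independent $n$-batches in a cell of probability $q_i$. Then $\E\xi_i^2=2nq_i(1-q_i)$. For a partition into $N$ cells, Cauchy--Schwarz gives
\begin{equation}\label{surplus}
\E|\xi_i|\le\sqrt{2nq_i},\qquad\E\sum_i\xi_i^+\le\sqrt{nN/2}.
\end{equation}
Since $\E\xi_i^4\le\E\xi_i^2+3(\E\xi_i^2)^2$, H\"older's inequality gives
\begin{equation}\label{anti}
\E|\xi_i|\ge c\sqrt{nq_i}\quad\text{if }1/n\le q_i\le1/2 .
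\end{equation}

\subsection{Proof of Lemma~\ref{gate}}\label{a1}
Every map $g$ satisfies $\E\|\w_t-g(z_t)\|^2=\sigma^2+\E\|\uu_t-g(z_t)\|^2$. Dyadic cubes generate the Borel sets, so our list is dense in $L^2$ among measurable maps into $\B$ with at most $k$ values. The infimum of this risk over the list is therefore $\sigma^2+Q_k$.

By Assumption~\ref{ass}, the mean of a summand in \eqref{erm} lies between $\alpha$ and $\beta$ times the risk. The summands lie in $[0,1]$. By Hoeffding's inequality and a union bound, the average losses and the value frequencies of $g_1,\dots,g_{T_0}$ all lie within $T_0^{-1/3}$ of their means, with probability $1-o(1)$. For large $T$ the selected map then has risk at most $\Lambda(\sigma^2+Q_k)+\eps$, and its frequencies have $\ell_1$ error at most $e^{-L}$.

Merging rare values changes the map on a set of probability at most $\eps+e^{-L}\le2\eps$. It therefore adds at most $2\eps$ to the risk, and it does not increase the $\ell_1$ error.\qed

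\subsection{Proof of Lemma~\ref{linear}}\label{a2}
Take two independent $n$-batches of types with law $q$, and any matching rule with expected deficiency at most $k$. Let $b$ be its cost, measured with $\rho$. We construct maps that satisfy \eqref{P1} and \eqref{P2} with objective at most $6b+\eps$, and then choose the rule.

\emph{Step 1: the maps.} Let $\xi\in\mathbb Z^V$ be the count vector of the first batch minus that of the second. Let $f_{ij}$ be the number of pairs of types $(i,j)$ minus the number of types $(j,i)$. Let $h$ be the difference of the count vectors of the unmatched points. Then $\xi=\partial f+h$, all entries of $f$ and $h$ are at most $n$ in absolute value, and
\begin{equation}\label{moments}
\begin{gathered}
\E\|h\|_1\le2k,\qquad\sum_j\E|f_{ij}|\le2nq_i,\\
\sum_{i,j}\rho_{ij}\E|f_{ij}|\le2nb .
\end{gathered}
\end{equation}
Call type $l$ \emph{heavy} if $nq_l\ge L$, and \emph{light} otherwise. For heavy $l$ put
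\[
R_ne_l=\frac{\E[f\xi_l]}{2nq_l},\qquad H_ne_l=\frac{\E[h\xi_l]}{2nq_l}.
\]
For light $l$ put $R_ne_l=0$ and $H_ne_l=e_l-q$. The multinomial covariance is $\E[\xi\xi_l]=2nq_l(e_l-q)$, so \eqref{P1} holds.

\emph{Step 2: a level-one inequality.} Let $Y$ be any random variable with $|Y|\le n$. Put $\phi_l=\E[Y\xi_l]/(2nq_l)$ for heavy $l$, and $\phi_l=0$ for light $l$. We claim that
\begin{equation}\label{level}
\|\phi\|_{(n)}\le3\E|Y|+ne^{-L/2}.
\end{equation}
Let $S^2=2n\sum_lq_l\phi_l^2$, and assume $S>0$. Since $\phi$ is supported on heavy types, $\|\phi\|_\infty\le S/\sqrt{2L}$. Hence $\|\phi\|_{(n)}=S/\sqrt{2L}$.

The variable $Z=\langle\phi,\xi\rangle/S$ is a sum of $n$ independent symmetric terms, each bounded by $2/\sqrt L$, and $\E Z^2\le1$. By construction $\E[YZ]=S$. Split this expectation at $|Z|=3\sqrt L$. Then \eqref{freed} and Cauchy--Schwarz give
\[
S\le3\sqrt L\,\E|Y|+n\sqrt{2e^{-L}},
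\]
which proves \eqref{level}.

\emph{Step 3: the constraints.} Taking $Y=f_{ij}$ gives $a^n_{ij}\le3\E|f_{ij}|/n+\eps/k^2$, by \eqref{L}. With \eqref{moments} and $q_i\ge\eps/k$, we obtain $\sum_ja^n_{ij}\le7q_i$ and an objective of at most $6b+\eps$.

Taking $Y=h_i$ bounds the norm of the heavy part of $H_n^i$ by $3\E|h_i|+1$. The light part has entries $\bm 1\{l=i\}-q_i$. As $nq_l<L$ for light types, its norm is at most $1+q_i\sqrt k$. Thus $\sum_ir^n_i\le6k+2k+\sqrt k\le9k$. When $n=1$ no type is heavy, so $R_1=0$.

\emph{Step 4: the rule.} If $n=n^*$, use a perfect matching that pairs equal types as far as possible. Then $h=0$ and every type is heavy, so $H_n=0$. By \eqref{surplus}, $b\le\sqrt{k/(2n^*)}\le\eps$. If $n<n^*$, any perfect matching proves feasibility.

It remains to bound $b$ for $n<n^*$ after a good warm-up. Draw two batches of real tasks. Match their points $\uu$ by a rule of expected deficiency at most $k$ and cost at most $B_k(n)+\eps/6$. Since $\E\|\uu_t-\cc_{i_t}\|^2\le\delta$, the same pairs have $\rho$-cost at most $3B_k(n)+6\delta+\eps/2$.

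These types have law $q^\circ$. Couple them with types of law $q$ so that all $2n$ agree, except with probability at most $2ne^{-L}\le\eps/2$. On disagreement use any perfect matching. This does not increase the deficiency, and it gives $b\le3B_k(n)+6\delta+\eps$.\qed

\subsection{Proof of Proposition~\ref{avail}}\label{a3}
\emph{Flows.} We have $\|\phi\|_{(A^2n)}\le A\|\phi\|_{(n)}$. For $|I|\le A^2n$, calmness therefore gives
\begin{equation}\label{rows}
\begin{aligned}
\Big|\sum_{\tau\in I}\langle R_n^{ij},\zeta_\tau\rangle\Big|&\le5LAna^n_{ij},\\
\Big|\sum_{\tau\in I}\langle H_n^{i},\zeta_\tau\rangle\Big|&\le5LAr^n_i .
\end{aligned}
\end{equation}
The flow $F_t$ uses only earlier innovations. By \eqref{flow},
\[
|F_t(i,j)|\le\frac{5L}A\sum_{n<\bar n}(a^n_{ij}+2a^{2n}_{ij})\le\frac{15L^2}A\bar a_{ij}=\frac{\bar a_{ij}}{14}.
\]
By \eqref{P2}, $\sum_j|F_t(i,j)|\le q_i/2$. Hence the proposal is well defined, and $\pi_t$ is a probability vector with $q/2\le\pi_t\le3q/2$. The coordinates of each $\zeta_t$ sum to zero.

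\emph{Fallback rounding.} Let $x_t$ be the value of $x$ after slot $t$. Its coordinates sum to zero. They are at least $-1$, because only a positive coordinate is ever decreased.

For the upper bound we recall the greedy cup-game argument \cite{adler}. We show by induction that any $a$ coordinates sum to at most $s_a=a\sum_{b=a+1}^{|V|}1/b$. In a fallback step, the sum over a set containing $j_t$ does not increase. For a set not containing $j_t$, the maximality of $j_t$ bounds the new sum by $\frac a{a+1}(s_{a+1}+1)=s_a$. Thus every coordinate stays in $[-1,\ln k]$, an interval of length at most $L$. By construction,
\begin{equation}\label{step}
e_{j_t}=\pi_t+\zeta_t-(x_t-x_{t-1}).
\end{equation}

\emph{Proof of \eqref{cap}.} Define $R(\cdot)$ and $H(\cdot)$ on $[0,\infty)$ by interpolating linearly between the values $R(\theta_n)=R_n$ and $H(\theta_n)=H_n$, and keeping them constant beyond $\theta_{\bar n}$. Then $R(0)=0$, and \eqref{flow} reads
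\[
F_t=\sum_{\tau<t}\big[R(t-\tau)-R(t-\tau-1)\big]\zeta_\tau .
\]
By \eqref{P1}, $\partial R(\cdot)\zeta_\tau+H(\cdot)\zeta_\tau=\zeta_\tau$. Summing \eqref{step} and telescoping gives
\begin{equation}\label{ident}
\sum_{T_0<\tau\le t}(e_{j_\tau}-q)=\sum_{\tau\le t}H(t-\tau)\zeta_\tau-x_t .
\end{equation}

For $n<\bar n$, consider the terms with $\theta_n\le t-\tau<\theta_{2n}$. In them, $H_n$ and $H_{2n}$ have monotone weights in $[0,1]$. A sum with such weights is an average of sums over subintervals. By \eqref{rows}, these terms contribute at most $5LA(r^n_i+r^{2n}_i)$ to coordinate $i$. All terms with $t-\tau<\theta_{\bar n}$ thus contribute at most $10LA\sum_nr^n_i$.

The other terms sum to $H_{\bar n}\sum_{\tau\le t-\theta_{\bar n}}\zeta_\tau$. If $\bar n=n^*$, this is zero. Otherwise $d<2\bar n\le A^2\bar n$, and over at most $d$ slots its $i$th coordinate changes by at most $5LAr^{\bar n}_i$. Subtracting \eqref{ident} at the two ends of $I$ gives
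\[
N_i(I)\le dq_i+25LA\sum_nr^n_i+L\le M_i .
\]

\emph{Proof of \eqref{reg}.} Let $\lambda=q_i\ell_i\in[1600L,1601L]$. The threshold of the test $(e_i,\ell_i)$ is $5\sqrt{L\lambda}\le\lambda/8$. By \eqref{step}, any $\ell_i$ consecutive slots contain between $\lambda/4$ and $2\lambda$ tasks of pool $i$. A shorter interval contains at most $2\lambda\le M_i$. Cutting $I$ into such blocks proves \eqref{reg}.

\emph{Idleness.} Since $\sum_iM_i\le M$, no expert is added twice. The $a$th addition happens at time $T_0+a$ or later. That expert was last used, if at all, at time $T_0+a-M$, so it is idle because $M\ge d$. A reused member of pool $i$ served the task that came $M_i$ places earlier in that pool. If it were busy, some $d$ consecutive slots would contain $M_i+1$ tasks of the pool, contrary to \eqref{cap}.\qed

\subsection{Proof of Proposition~\ref{accuracy}}\label{a4}
Condition on a good warm-up. We first show that fallback is rare. Put $\zeta'_\tau=\tilde\zeta_\tau$ if there is no alarm in $[\tau-W,\tau-1]$, and $\zeta'_\tau=0$ otherwise. An alarm at $t$ implies that there was none in the previous $W$ slots, and so $\zeta=\zeta'$ on those slots. It therefore implies that $\zeta'$ violates \eqref{calm} for some test, on an interval that ends at $t$.

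Condition on the history up to slot $\max\{T_0,t-W\}$, and suppose for now that the subsequent types have law $q$. Then the $\langle\phi,\zeta'_\tau\rangle$ are martingale differences. They are bounded by $2\|\phi\|_\infty$, and their conditional variances are at most $2\sum_lq_l\phi_l^2$. By \eqref{freed} with $v=\sqrt{2L}\|\phi\|_{(\ell)}$, each test fails on each interval with probability at most $2e^{-L}$.

Changing the law of at most $W$ types from $q$ to $q^\circ$ changes any probability by at most $We^{-L}$. An alarm at $t$ thus has probability at most $5Lk^2We^{-L}$. By \eqref{L},
\[
\Pr(\text{fallback at }t)\le10Lk^2W^2e^{-L}\le\eps/k .
\]

Given the past and the current task, a task of type $i$ proposes $j\ne i$ with probability at most $\bar a_{ij}/(14q_i)$. These bounds do not depend on $t$, and they sum over $j$ to at most $1/2$. Let $\delta_i=\E[\bm 1\{i_t=i\}\|\w_t-\cc_i\|^2]$. Then
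\[
\Delta_j\le\frac\eps k+\delta_j+\sum_{i\ne j}\frac{\bar a_{ij}}{14q_i}\big(2\delta_i+2q_i^\circ\rho_{ij}\big).
\]
Since $q_i^\circ\le2q_i$, we get $\sum_j\Delta_j\le\eps+2\delta+\sum_{i,j}\bar a_{ij}\rho_{ij}$. Lemma~\ref{linear} bounds the last sum.\qed

\subsection{Proof of Proposition~\ref{experts}}\label{a5}
If \eqref{update} moves $\w$ to $\w'$, then for any $\cc\in\B$,
\[
\|\w'-\cc\|^2=\|(I-P_t)(\w-\cc)\|^2+\|P_t(\w_t-\cc)\|^2 .
\]
After the warm-up, every model is therefore within squared distance $T_0+1$ of every point of $\B$.

Condition on the warm-up, on all $(z_t,\w_t)$ and on the router's randomness. This fixes the routing, and the $P_t$ with $t>T_0$ remain independent. For a member of pool $j$, let $y$ be its conditional mean squared distance from $\cc_j$. Serving task $t$ replaces $y$ by at most $(1-\alpha)y+\beta\|\w_t-\cc_j\|^2$.

By \eqref{reg}, after slot $t$ each member serves at least
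\[
\lfloor N_j((t,T])/M_j\rfloor\ge q_j(T-t)/(4M_j)-2
\]
more tasks. Unroll the recursion, sum over the pool, and take expectations given only the warm-up:
\begin{align*}
&\E\sum_{m\in\text{pool }j}\|\hat\w^{(m)}-\cc_j\|^2\\
&\quad\le\beta\Delta_j\sum_{a\ge0}e^{2-\alpha q_ja/(4M_j)}+o(1)\le\frac{40\Lambda M_j}{q_j}\Delta_j+o(1).
\end{align*}
The $o(1)$ is the contribution of the initial models. It is uniform because $q_j\ge\eps/k$ and $M_j\le M$.

By \eqref{reg}, each member serves at most $2q_jT/M_j+2$ tasks after the warm-up. Hence
\[
\frac1T\E\sum_{t>T_0}\|\hat\w^{(m_t)}-\cc_{j_t}\|^2\le80\Lambda\sum_j\Delta_j+o(1).
\]
Also $\E\|\w_t-\cc_{j_t}\|^2\le\sum_j\Delta_j$. The tasks after the warm-up thus contribute at most $(160\Lambda+2)\sum_j\Delta_j+o(1)$ to $\E[G_T]$. The warm-up tasks contribute $O(T_0(T_0+\Lambda)/T)=o(1)$.\qed

\subsection{Proof of Proposition~\ref{converse}}\label{a6}
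Projecting the final models onto $\B$ can only reduce $G_T$, so assume that they lie in $\B$. Put
\[
\gamma_t=\|\hat\w^{(m_t)}-\uu_t\|^2,\qquad\gamma=\liminf_{T\to\infty}\frac1T\sum_t\E\gamma_t .
\]

\emph{Step 1: removing the noise.} Fix $(\bm b_1,\dots,\bm b_M)\in\B^M$. The quantities
\[
\|\bm b_{m_t}-\w_t\|^2-\|\bm b_{m_t}-\uu_t\|^2-\|\w_t-\uu_t\|^2
\]
equal $-2\langle\bm b_{m_t}-\uu_t,\w_t-\uu_t\rangle$. They are bounded martingale differences, even when all contexts are revealed in advance. Their average has $L^2$ norm $O(T^{-1/2})$ and is uniformly Lipschitz in $(\bm b_m)$. By a finite net, the expected supremum of its absolute value over $\B^M$ is $o(1)$. We may therefore substitute the final models, which gives
\begin{equation}\label{noise}
\liminf\E[G_T]\ge\sigma^2+\gamma .
\end{equation}

\emph{Step 2: matching.} Fix $n\le d$, and consider the windows $[t,t+n)$ and $[t+d,t+d+n)$. Each uses $n$ distinct experts. Neither uses any of the $d-n$ experts that serve $[t+n,t+d)$. The two sets thus lie in a common set of size $M-d+n$, and they share at least $n-(M-d)$ experts.

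Pair the tasks that have a common expert. The two batches are independent, so this is a matching rule, and its deficiency is less than $K$. A pair $(\tau,\tau')$ has squared length at most $2\gamma_\tau+2\gamma_{\tau'}$. Average over $t$. Each task lies in at most $2n$ windows, so
\begin{equation}\label{matchlb}
B_K(n)\le4\gamma .
\end{equation}

\emph{Step 3: online routers.} For $t\ge d$, the idle set has $K$ elements and is independent of $\uu_t$. For fixed $(\bm b_m)$, the variable $\min_{m\text{ idle}}\|\bm b_m-\uu_t\|^2$ has conditional mean at least $Q_K$ given the past. The martingale and net argument of Step~1 gives $\gamma\ge Q_K$. With \eqref{matchlb}, $\Gamma(K)\le\sigma^2+5\gamma$. Together with \eqref{noise}, this proves the first claim.

\emph{Step 4: clairvoyant routers.} Now the idle set may depend on $\uu_t$. We instead enlarge a codebook repeatedly, in the spirit of successive sampling \cite{mp}. Let $J=\lceil\log_2(1/\eps)\rceil$. Fix a nonempty finite $\mathcal C\subset\B$, and write $\psi_\tau=\mathrm{dist}(\uu_\tau,\mathcal C)^2$. For $0\le a<J$, say that task $\tau$ has \emph{level} $a$ if $2^{-a-1}<\psi_\tau\le2^{-a}$. A task with no level has $\psi_\tau\le\eps$.

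Form $\mathcal C_t$ by adding to $\mathcal C$, for each level, the points $\uu_\tau$ of the latest $8K$ tasks $\tau\le t-d$ of that level (all of them if there are fewer). This set does not depend on the routing and is independent of $\uu_t$. Hence
\[
\E\,\mathrm{dist}(\uu_t,\mathcal C_t)^2\ge Q_{|\mathcal C|+8KJ}.
\]
For all but $M$ tasks $t$, expert $m_t$ has a preceding task $t^-\le t-d$, and
\[
\mathrm{dist}(\uu_t,\mathcal C_t)^2\le4\gamma_t+4\gamma_{t^-}+2\,\mathrm{dist}(\uu_{t^-},\mathcal C_t)^2 .
\]
Call $t^-$ \emph{stale} if it has a level but was not added to $\mathcal C_t$. The last squared distance is at most $\psi_{t^-}$ if $t^-$ is stale, and at most $\eps$ otherwise.

A stale $t^-$ has at least $8K$ tasks $\tau\in(t^-,t-d]$ of its own level. For each of them, expert $m_t$ serves no task in $[\tau,\tau+d)$. For a given $\tau$, only $K-1$ experts have this property, and each determines $t^-$. So at most one eighth of the tasks of each level are stale. Values of $\psi$ within a level differ by at most a factor of two, so the stale tasks carry at most a quarter of $\sum_\tau\psi_\tau$.

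Average over $t$, let $T\to\infty$, and optimize over $\mathcal C$. For every $k'\ge1$ we obtain
\[
Q_{k'+8KJ}\le8\gamma+2\eps+Q_{k'}/2 .
\]
Starting from $Q_1\le1$, $J$ iterations give $Q_{9KJ^2}\le16\gamma+5\eps$. With \eqref{matchlb}, $\Gamma(9KJ^2)\le\sigma^2+20\gamma+5\eps$. The second claim follows from \eqref{noise}.\qed

\subsection{Proof of Theorem~\ref{main}}\label{a7}
The lower bound is Proposition~\ref{converse} with $K=k$. For the upper bound, $L=O(\ln(k/\eps))$, so Algorithm~\ref{alg} is feasible by Proposition~\ref{avail}. Its decisions do not depend on the realized delays.

After a good warm-up, Lemma~\ref{gate} and Proposition~\ref{accuracy} give $\sum_j\Delta_j\le C\Lambda(\Gamma(k)+\eps)$. A bad warm-up has probability $o(1)$, and $\sum_j\Delta_j\le k$ always holds. Proposition~\ref{experts} completes the proof.\qed

\subsection{Proof of Proposition~\ref{logs}}\label{a8}
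Take $z_t=\w_t$ and independent Gaussian samples. On a line, give the point $x_i=2^{i-N-1}$ mass $q_i=4^{-i}$ for $1\le i\le N$, and put the remaining mass at $0$. Then $q_ix_i^2=\eta:=4^{-N-1}$. Let $k=N+1$ and $\eps=\eta/k$. We have $Q_k=0$ and $\ln(k/\eps)=\Theta(N)$.

To bound $B_k(n)$, pair equal points as far as possible and pair the rest arbitrarily. Delete each unequal pair that contains some $x_i$ with $\sqrt{nq_i}\le k/4$. By \eqref{surplus} and a geometric sum, the expected deficiency is at most $k$. The cost is at most
\[
\frac1n\sum_{i:\sqrt{nq_i}>k/4}x_i^2\sqrt{2nq_i}\le\frac{12\eta}k .
\]
Thus $\Gamma(k)+\eps\le13\eta/k$ for every $d$.

Now let $d\ge C4^NN^6$, and consider any router with $K\le N^3$ and delays $d$. Label each expert by the atom nearest to its final model. Let $\nu_i$ be the expected fraction of tasks for which exactly one of the ground truth and the expert's label equals $x_i$. Such a task has error at least $x_i^2/16$, and each task is counted for at most two indices. So $\E[G_T]\ge\sum_i\nu_ix_i^2/32$.

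Let $S_i(t)$ be the number of experts labelled $x_i$ that serve no task in $[t,t+d)$. Let $s_i$ be its expected time average, so that $\sum_is_i\le K$. The counts of label $x_i$ in $[t,t+n)$ and $[t+d,t+d+n)$ differ by $S_i(t+n)-S_i(t)$. By \eqref{anti}, for $1/q_i\le n\le d$,
\[
c\sqrt{nq_i}\le2s_i+2n\nu_i+o(1).
\]
Choosing $n=\lceil C(s_i+1)^2/q_i\rceil$ gives $\nu_i\ge cq_i/(s_i+1)-o(1)$. By Cauchy--Schwarz,
\[
\liminf\E[G_T]\ge c\eta N^2/(K+N).
\]
For large $N$, error $13C'\eta/k$ therefore requires $K=\Omega(N^3)=\Omega(k\ln^2(k/\eps))$.\qed

\subsection{Proof of Proposition~\ref{examples}}\label{a9}
In both cases $Q_k=\Theta(k^{-2/D})$. Indeed, the support is covered by $k$ sets of diameter $O(k^{-1/D})$, and a ball of radius $r$ has mass $O(r^D)$. By Corollary~\ref{cor}, it remains to estimate $B_k(n)$.

(a) First take the uniform law on $[0,1]$. Cut it into $N=\max\{1,\lfloor k^2/n\rfloor\}$ equal intervals. In each interval discard the surplus points of the larger batch, chosen by index. By \eqref{surplus}, the expected deficiency is at most $k$ (it is zero if $N=1$). Match the remaining points in sorted order.

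The variances of the order statistics of $m$ uniform points on $[0,1]$ sum to $m/(6(m+1))$. Each interval therefore contributes at most $1/(3N^2)$ in expectation. Hence $B_k(n)\le1/(3nN)\le k^{-2}$.

The Hilbert curve is $(1/D)$-H\"older and maps the uniform law on $[0,1]$ to that on the cube. Transporting the matching along it and applying Jensen's inequality gives $B_k(n)=O(k^{-2/D})$.

(b) At depth $a$ there are $2^a$ equally likely cells. They have diameter $O(2^{-a/D})$ and mutual distances $\Omega(2^{-a/D})$. Let $a_0$ be the largest integer with $2^{a_0}\le\max\{1,k^2/n\}$. Match as many points as possible within cells, starting at an arbitrarily large depth and moving up to depth $a_0$.

By \eqref{surplus}, the expected deficiency is at most $k$. After the starting depth, at most $\sqrt{n2^a}$ pairs are formed at depth $a$ in expectation. Therefore
\begin{align*}
B_k(n)&=O\Big(\sum_{a\ge a_0}2^{-2a/D}\sqrt{2^a/n}\Big)\\
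&=O\big(k^{-1}\min\{1,n/k^2\}^{2/D-1}\big).
\end{align*}

For the lower bound, fix a large constant $C_1$. If $d\le8C_1k$, the claimed matching term is $O(Q_k)$, and there is nothing to prove. Otherwise let $N\ge2$ be the least power of two with $C_1k^2/N\le d$, and let $n=\lceil C_1k^2/N\rceil$. Then $N\le n\le d$ and $N=\Theta(\max\{1,k^2/d\})$.

By \eqref{anti}, the expected surplus over the $N$ cells of depth $\log_2N$ is at least $c\sqrt{nN}\ge2k$. Any rule of expected deficiency at most $k$ thus forms at least $k$ pairs across cells in expectation. Hence $B_k(n)=\Omega(N^{-2/D}k/n)=\Omega(N^{1-2/D}/k)$, as required.\qed

\end{document}
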